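# OPTIMAL CLASSIFICATION IN PIECEWISE AFFINE REGRESSION WITH LARGE NOISE AND THE FEWEST NEGLECTED DATAPOINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ferrari-Trecate and Muselli (2003) proved that single-linkage clustering finds the number of submodels of a piecewise affine map and misclassifies no datapoint, provided that the noise is small and the outliers are separated. Their method leaves some datapoints unclassified. For regressors spread over the domain, we obtain the same conclusion from a modified algorithm without the separation assumption, over a range of noise levels that is optimal up to a constant. We also determine, for each individual map, how many datapoints must be left unclassified. With $N$ samples, Gaussian noise and failure probability $1/N$, this number has order $N^{1-a}(\log N)^a$, where $a\in[1/3,1]$ is a rational number determined by the map. The algorithm attains this order without knowing $a$. Besides the exponents $1$ and $1/3$ familiar from threshold regression, the exponent $1/2$ occurs already in the plane.

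**Keywords:** Piecewise affine functions, hybrid systems, identification, clustering, lower bounds.

## 1. INTRODUCTION

This paper is about deciding which affine piece of an unknown map produced each of $N$ noisy samples. Let $\mathbb X\subset\mathbb R^n$ be a convex polytope with nonempty interior and put $z(x)=[x^T\ 1]^T$. A Piece-Wise Affine (PWA) map of order $\bar s$ has the form

$$f(x)=f_q(x)=z(x)^T\bar\theta_q\quad\text{if }x\in\bar{\mathcal X}_q,\qquad q=1,\dots,\bar s. \tag{1}$$

The Parameter Vectors (PVs) $\bar\theta_q$ are distinct. The regions $\bar{\mathcal X}_q$ are convex polytopes that cover $\mathbb X$ and have nonempty, disjoint interiors. Common boundary points are assigned according to any fixed ordering of the regions. The order, the PVs and the regions are unknown, and one observes

$$y(k)=f(x(k))+\eta(k),\qquad k=1,\dots,N. \tag{2}$$

Samples with $x(k)\notin\mathbb X$, if any, are ignored. Piece-Wise ARX models of hybrid systems are the case in which $x(k)$ lists the last $n_a$ outputs and the last $n_b$ inputs.

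Let $\bar{\mathcal F}_q$ be the set of datapoints generated by submodel $q$. Following Ferrari-Trecate and Muselli (2003), an algorithm returning sets $\mathcal F_1,\dots,\mathcal F_s$ achieves *optimal classification* if $s=\bar s$ and, after renumbering, $\mathcal F_q\subset\bar{\mathcal F}_q$ for all $q$. Datapoints that belong to no $\mathcal F_q$ are *neglected*. Since empty sets satisfy the inclusions, the value of such a guarantee depends on how many datapoints are neglected.

Theorem 1 of (Ferrari-Trecate and Muselli, 2003) obtains optimal classification by single-linkage clustering of local least squares estimates, building on (Ferrari-Trecate *et al.*, 2003; Ferrari-Trecate and Schinkel, 2003). It assumes that the estimates computed across region boundaries are separated from the others and from each other. The noise must be bounded by an unspecified constant that depends on this separation, and the number of neglected datapoints is not estimated.

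Later work in hybrid identification gives other kinds of results. Bemporad *et al.* (2005) estimate the order from a bound on the error. Lauer (2015) minimizes the fitting error in polynomial time for fixed dimension and order. Block *et al.* (2023) prove parameter recovery and sublinear regret, given the order and an optimization oracle.

Sharp rates are known for special partitions. A threshold at which the map jumps can be located at rate $1/N$ (Chan, 1993), and Yan and Chen (2024) treat partitions formed by two hyperplanes. If the map is continuous at the threshold and this is not known in advance, the rate is $N^{-1/3}$ (Hidalgo *et al.*, 2019; Hidalgo *et al.*, 2023). Yu *et al.* (2022) treat several change points on a line. To our knowledge, no sharp result covers general polyhedral partitions, where convexity couples the boundaries to one another.

We allow the noise to be the sum of a sub-Gaussian part of level $\sigma$ and an arbitrary part of mean square at most $\beta^2$. Section 2 describes the algorithm. In Section 3 we prove that, for well-spread regressors and $\delta\le1/N$, it achieves optimal classification with probability $1-\delta$ whenever $\beta^2+(1+\sigma^2)\log(1/\delta)/N$ is below a constant. In Section 4 we show that this range of noise levels is optimal up to a constant. We also show that every map with $\bar s\ge2$ has a rational exponent $a$ such that, for fixed $\sigma>0$, the least possible number of neglected datapoints has order

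$$N\left(\beta^2+\frac{\sigma^2\log(1/\delta)}{N}\right)^{a},$$

and that the algorithm attains it. For $\beta=0$ and $\delta=1/N$ this gives:

| Map | $a$ | Neglected datapoints |
|---|---|---|
| jumps across every interface | $1$ | $\log N$ |
| example of Section 5 | $1/2$ | $(N\log N)^{1/2}$ |
| continuous | $1/3$ | $N^{2/3}(\log N)^{1/3}$ |

## 2. THE PWA REGRESSION ALGORITHM

Let $\mathcal M(\gamma)$ be the class of PWA maps, of any order, whose regions each contain a ball of radius $\gamma$ and whose PVs have norms at most $1/\gamma$ and mutual distances at least $\gamma$. Every PWA map lies in $\mathcal M(\gamma)$ for small $\gamma$, and we assume $f\in\mathcal M(\gamma)$. The algorithm receives $\gamma$ and the numbers $\kappa,\varepsilon$ of Assumption 1 below.

We write $|A|$ for volume and $\|\cdot\|$ for the Euclidean norm or the $L^2(\mathbb X)$ norm. The PVs and regions of a map $g$ are $\theta_q^g$ and $\mathcal X_q^g$. Positive constants $c,C$ depend only on $\mathbb X,\gamma,\kappa$ and may change from line to line. Constants $c_f,C_f$ may also depend on $f$. Comparing volumes gives $\bar s\le C$.

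Any two regions are separated by a nonconstant affine function $\psi_{pq}=-\psi_{qp}$, nonpositive on region $p$. Since the regions cover $\mathbb X$,

$$\bar{\mathcal X}_p=\{x\in\mathbb X:\ \psi_{pq}(x)\le0\ \text{ for all }q\ne p\}. \tag{3}$$

In particular, each region has at most $C$ facets.

**1. Local regression.** Take the open cubes of a regular grid of side $h$ that lie in $\mathbb X$. A least squares affine fit to the datapoints in a cube gives a Local Parameter Vector (LPV). A cube and its LPV are *pure* if the cube lies in one region, and *mixed* otherwise.

A mixed cube meets a hyperplane $\psi_{pq}=0$. Hence, for small $h$, at most $Ch^{1-n}$ cubes are mixed, while each region contains at least $ch^{-n}$ cubes. Fix $h$ and an integer $m$, depending only on $\mathbb X$ and $\gamma$, so that at most $m$ cubes are mixed and each region contains more than $m$ cubes.

**2. Clustering.** Apply single linkage to the LPVs with threshold $\ell=\gamma/(m+2)$. The clusters are the connected components of the graph joining LPVs at distance less than $\ell$. Reject every cluster with at most $m$ elements, counted with multiplicity. Let $s$ be the number of accepted clusters and $\hat\theta_1,\dots,\hat\theta_s$ their coordinatewise medians.

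**3. Estimation and attribution.** Let $\mathcal G$ be the set of PWA maps $g$ of order $s$ with $\|\theta_q^g-\hat\theta_q\|\le\gamma/8$ for all $q$. Let $K$ be the constant of Lemma 2.

*Algorithm 1.*

1. Choose $g_0\in\mathcal G$ and a constant $r_0$ bounding the $L^2$ diameter of $\mathcal G$. Set $j=0$.
2. While $r_j\ge4K\sqrt\varepsilon$:
   - Build greedily a maximal $r_j/(4K)$-separated subset of $\{g\in\mathcal G:\|g-g_j\|\le r_j\}$.
   - Let $g_{j+1}$ be its element with the least residual sum of squares. Set $r_{j+1}=r_j/2$ and increase $j$.
3. Put $\mathcal G^*=\{g\in\mathcal G:\|g-g_j\|\le r_j\}$. Place datapoint $k$ in $\mathcal F_q$ if $x(k)\notin\mathcal X_p^g$ for all $p\ne q$ and all $g\in\mathcal G^*$.

The first two steps follow Ferrari-Trecate and Muselli (2003), with cubes in place of nearest neighbors and a different rejection level. The loop in Algorithm 1 is the local packing scheme of Neykov (2023), which rests on ideas of Le Cam and Birgé. Abstaining unless all plausible models agree is the principle of selective classification (El-Yaniv and Wiener, 2010; Wiener and El-Yaniv, 2015). Proposition 2 shows that the separated sets are finite and bounds the cost.

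## 3. SINGLE-LINKAGE CLUSTERING AND OPTIMAL CLASSIFICATION

The analysis rests on one deterministic condition, which Proposition 1 verifies for random data. Put $\mu(A)=\operatorname{card}\{k:x(k)\in A\}/N$.

**Assumption 1.** There are $\kappa\ge1$ and $\varepsilon\ge1/N$ such that, for every relatively open simplex $S\subset\mathbb X$ of any dimension and every $\varphi=z^Tv$ with $\|v\|=1$,

$$|S|/\kappa-\varepsilon\le\mu(S)\le\kappa|S|+\varepsilon, \tag{4}$$

$$\Big|\frac1N\sum_{x(k)\in S}\eta(k)\varphi(x(k))\Big|\le\Big(\varepsilon\int_S\varphi^2\Big)^{1/2}+\varepsilon. \tag{5}$$

Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ be the empirical inner product and norm, normalized by $1/N$. A subset of $\mathbb X$ defined by at most $C$ linear inequalities, combined in any way, is a disjoint union of at most $C$ relatively open simplices. Suppose that $\mathbb X$ splits into at most $C$ such sets, on each of which $\varphi$ is affine with coefficient vector of norm at most $b$. Then

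$$\begin{gathered}\|\varphi\|^2/\kappa-C\varepsilon b^2\le\|\varphi\|_N^2\le\kappa\|\varphi\|^2+C\varepsilon b^2,\\ |\langle\eta,\varphi\rangle_N|\le C(\sqrt\varepsilon\,\|\varphi\|+\varepsilon b).\end{gathered} \tag{6}$$

For the first line, apply (4) to the sets $\{\varphi^2>t\}$ and integrate over $0\le t\le Cb^2$. For the second, sum (5) over the simplices.

We also use the slab bound $|\{x\in\mathbb X:|z^Tv|\le t\|v\|\}|\le Ct$ for $v\neq0$. Taking $t=|A|/(2C)$ gives, for every measurable $A\subset\mathbb X$,

$$\int_A(z^Tv)^2\ge c\|v\|^2|A|^3. \tag{7}$$

The first lemma requires no information on where the mixed LPVs lie.

**Lemma 1.** There is $\varepsilon_0>0$, depending only on $\mathbb X,\gamma,\kappa$, such that Assumption 1 with $\varepsilon\le\varepsilon_0$ implies $s=\bar s$ and, after renumbering, $\|\hat\theta_q-\bar\theta_q\|\le C\sqrt\varepsilon\le\gamma/8$. In particular $f\in\mathcal G$.

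*Proof.* Let $Q\subset\bar{\mathcal X}_q$ be a pure cube with LPV $\bar\theta_q+v$, and put $\varphi=1_Qz^Tv$. The normal equations give $\|\varphi\|_N^2=\langle\eta,\varphi\rangle_N$. By (6) and (7), $(c-C\varepsilon)\|v\|^2\le C\sqrt\varepsilon\|v\|$. So for small $\varepsilon_0$, each pure LPV is within $\rho=C\sqrt\varepsilon<\ell/2$ of its PV. The pure LPVs of one submodel therefore lie in one cluster.

Suppose that some cluster contains pure LPVs of different submodels, and take a shortest path between two such LPVs. Its inner vertices are mixed, so it has at most $m+1$ edges. Then $\gamma\le2\rho+(m+1)\ell<\gamma$, a contradiction.

Thus exactly $\bar s$ clusters contain pure LPVs, and each has more than $m$ elements. All other clusters have at most $m$ elements. Pure LPVs form a strict majority in each accepted cluster, so its median is within $\sqrt{n+1}\,\rho$ of the PV. □

The next quantity measures how far the partition can move while the map changes little. It is a local modulus of continuity in the sense of Donoho and Liu (1991) and Cai and Low (2015).

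**Definition 1.** For a map $g$ of order $\bar s$, let

$$d(g)=\sum_p|\mathcal X_p^g\setminus\bar{\mathcal X}_p|=\sum_{p\ne q}|\mathcal X_p^g\cap\bar{\mathcal X}_q|.$$

The *modulus* of $f$ is

$$\omega(t)=\sup\{d(g):\ \theta_q^g=\bar\theta_q\text{ for all }q,\ \ \|g-f\|^2\le t\}.$$

Applying (7) to each set $\mathcal X_p^g\cap\bar{\mathcal X}_q$ gives

$$\omega(t)\le Ct^{1/3}. \tag{8}$$

**Lemma 2.** Under the hypotheses of Lemma 1, there is a constant $K$ such that the following hold for all $g,g'\in\mathcal G$.

1. $\max_p\|\theta_p^g-\bar\theta_p\|\le C\|g-f\|$ and $d(g)\le\omega(C\|g-f\|^2)$.
2. If the residual sum of squares of $g$ is at most that of $g'$, then $\|g-f\|\le K(\|g'-f\|+\sqrt\varepsilon)$.

*Proof.* Fix $p$ and choose $q$ with $|\bar{\mathcal X}_p\cap\mathcal X_q^g|\ge|\bar{\mathcal X}_p|/\bar s\ge c$. By (7), $\|\theta_q^g-\bar\theta_p\|\le C\|g-f\|$. If $q\ne p$, then $\|\theta_p^g-\bar\theta_p\|\le\gamma/4\le\|\theta_q^g-\bar\theta_p\|$, so the first bound holds in either case. Replacing the PVs of $g$ by those of $f$ therefore moves $g$ by at most $C\|g-f\|$, and it does not change $d(g)$. This proves point 1.

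For point 2, put $\varphi=g-f$ and $\varphi'=g'-f$. The hypothesis reads

$$\|\varphi\|_N^2-2\langle\eta,\varphi\rangle_N\le\|\varphi'\|_N^2-2\langle\eta,\varphi'\rangle_N.$$

By (6), $\|\varphi\|^2/\kappa\le\kappa\|\varphi'\|^2+C\sqrt\varepsilon(\|\varphi\|+\|\varphi'\|)+C\varepsilon$, which gives the claim. □

Each member of $\mathcal G^*$ disagrees with the true partition on a small set, but the algorithm abstains on the union of these sets. Convexity makes the union only a constant factor larger.

**Lemma 3.** For each $\nu\ge0$ there is a set $E(\nu)\subset\mathbb X$ with the following properties.

1. It is a union of at most $C$ polytopes with at most $C$ facets each, and $|E(\nu)|\le C\nu$.
2. It contains $\partial\bar{\mathcal X}_p$ and $\mathcal X_p^g\setminus\bar{\mathcal X}_p$ for every $p$ and every $g$ with $d(g)\le\nu$.

Moreover, every point of $\mathcal X_p^g$ is within distance $C_fd(g)$ of $\bar{\mathcal X}_p$.

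*Proof.* Put $P=\bar{\mathcal X}_p$ and $P'=\mathcal X_p^g$, and let $o$ be the center of a ball of radius $\gamma$ in $P$. For a facet $F$ of $P$, let $T_F$ be the cone over $F$ with apex $o$. Let $\lambda_F$ be the affine function equal to $0$ at $o$ and to $1$ on $F$. Then $\lambda_F\le C$ on $\mathbb X$, and $|T_F\cap\{\lambda_F\le t\}|=t^nV_F$ for some $V_F>0$.

Let $x\in P'\setminus P$. Choose $F$ with $x\in T_F$ and write $\lambda_F(x)=1+u$, where $0<u\le C$. With $u'=\min(u,1)$, the set

$$A=T_F\cap\{1-u'<\lambda_F\le1\}\subset P$$

has volume at least $u'V_F$. For $y\in A\cap P'$, the midpoint $(x+y)/2$ lies in $P'$ and has $\lambda_F>1$, so it is outside $P$. Therefore

$$u'V_F\le|A|\le2^n|P'\setminus P|+|P\setminus P'|\le2^nd(g).$$

Hence $u\le Cd(g)/V_F$. This proves the last assertion, because $\operatorname{dist}(x,P)\le u\operatorname{diam}\mathbb X$.

Since $(1+u)^n\le1+Cu$, the point $x$ lies in

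$$\mathbb X\cap T_F\cap\{1\le\lambda_F\le(1+C\nu/V_F)^{1/n}\}$$

whenever $d(g)\le\nu$. This polytope contains $F$ and has volume at most $C\nu$. Let $E(\nu)$ be the union of these polytopes over $p$ and $F$. □

**Theorem 1.** Let $f\in\mathcal M(\gamma)$ and let Assumption 1 hold with $\varepsilon\le\varepsilon_0$. Then:

1. The algorithm achieves optimal classification.
2. It neglects at most $CN(\omega(C\varepsilon)+\varepsilon)$ datapoints. In particular, it neglects at most $CN\varepsilon^{1/3}$.

*Proof.* By Lemma 1, $s=\bar s$ and $f\in\mathcal G$. We show by induction that $\|g_j-f\|\le r_j$. This holds for $j=0$. If it holds at round $j$, maximality gives an element of the separated set within $r_j/(4K)$ of $f$. Lemma 2 then yields

$$\|g_{j+1}-f\|\le r_j/4+K\sqrt\varepsilon\le r_j/2.$$

Hence $f\in\mathcal G^*$. A datapoint placed in $\mathcal F_q$ thus lies in no true region other than $\bar{\mathcal X}_q$, which proves point 1.

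Every $g\in\mathcal G^*$ satisfies $\|g-f\|\le8K\sqrt\varepsilon$, so $d(g)\le\nu=\omega(C\varepsilon)$ by Lemma 2. By Lemma 3, a regressor outside $E(\nu)$ lies in exactly one true region $\bar{\mathcal X}_q$, and in no $\mathcal X_p^g$ with $p\ne q$ and $g\in\mathcal G^*$. Its datapoint is therefore attributed. Finally, (4) gives $\mu(E(\nu))\le C(\nu+\varepsilon)$, and (8) gives the last bound. □

*Remark 1.* In the noise model of Ferrari-Trecate and Muselli (2003), $|\eta(k)|\le\beta$ for all $k$. By Cauchy–Schwarz, (4) then implies (5) after replacing $\varepsilon$ by $C(\varepsilon+\beta^2)$. The admissible $\beta$ thus depends neither on $N$ nor on the mixed LPVs.

In this model the proof of Lemma 1 also gives $\|\hat\theta_q-\bar\theta_q\|\le C\beta$, because $|\langle\eta,\varphi\rangle_N|\le C\beta\|v\|$. One may then replace or supplement step 3 with a residual test, as in (Bemporad *et al.*, 2005): attribute a datapoint to $q$ if $q$ is the only index with $|y(k)-z(x(k))^T\hat\theta_q|\le C\beta$. The true index always passes, so the test makes no error. It costs $O(N)$ operations and neglects only datapoints at which two true submodels differ by $O(\beta)$. By the slab bound and (4), there are at most $CN(\beta+\varepsilon)$ of these.

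We now turn to unbounded noise and dependent regressors.

**Proposition 1.** Let $\eta(k)=\xi(k)+w(k)$, where $w$ is arbitrary subject to $\sum_kw(k)^2\le N\beta^2$. Suppose that there are an integer $\tau\ge1$ and a filtration $(\mathcal H_k)_{k\ge-\tau}$ such that $x(k)$ is $\mathcal H_{k-1}$-measurable, $\xi(k)$ is $\mathcal H_k$-measurable, and

$$\mathbb E[e^{\lambda\xi(k)}\mid\mathcal H_{k-1}]\le e^{\lambda^2\sigma^2/2},\qquad \frac{2|A|}{\kappa}\le\mathbb P(x(k)\in A\mid\mathcal H_{k-1-\tau})\le\frac{\kappa|A|}{2}$$

for all real $\lambda$ and all Borel sets $A\subset\mathbb X$. If $N\ge2$ and $\delta\le1/N$, then with probability at least $1-\delta$ Assumption 1 holds with

$$\varepsilon=C\Big(\beta^2+\frac{(1+\sigma^2)\log(1/\delta)}{N}\Big),$$

where $C$ may also depend on $\tau$.

*Proof.* Put $L=\log(1/\delta)\ge\log N$ and $\bar\sigma^2=1+\sigma^2$. Round the vertices of $S$ to a fixed $1/N$-net of $\mathbb X$, and let $S'$ be the convex hull of the rounded vertices. The convex sets $S$ and $S'$ are at Hausdorff distance at most $1/N$. Their symmetric difference therefore lies in

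$$B(S')=\{x\in\mathbb X:\operatorname{dist}(x,\partial S')\le1/N\},$$

which has volume at most $C/N$. Round $v$ to a $1/N$-net of the unit sphere, obtaining $\varphi'=z^Tv'$. There are at most $N^C$ pairs $(S',\varphi')$. Each estimate below fails with probability at most $e^{-C'L}$, where $C'$ can be made as large as needed by enlarging the constant in the estimate. A union bound thus makes all of them hold together.

*Counts.* For a fixed set $A$, the conditional means of $\exp(1_A(x(k)))$ and $\exp(-1_A(x(k)))$ given $\mathcal H_{k-1-\tau}$ are at most $e^{\kappa|A|}$ and $e^{-|A|/\kappa}$. Iterate along each residue class modulo $\tau$ and apply Markov's inequality. This gives

$$|A|/\kappa-CL/N\le\mu(A)\le\kappa|A|+CL/N.$$

Taking $A=S'$ and $A=B(S')$ proves (4), and hence the first line of (6), with $CL/N$ in place of $\varepsilon$.

*Random noise.* Put $\zeta_k=1_{S'}(x(k))\varphi'(x(k))$ and $I=\int_{S'}\varphi'^2+L/N$. The count bounds give $\sum\zeta_k^2\le CNI$. The variable $\exp(\lambda\sum\zeta_k\xi(k)-\frac12\lambda^2\sigma^2\sum\zeta_k^2)$ has mean at most one. Markov's inequality with $\lambda=\pm\bar\sigma^{-1}(L/(NI))^{1/2}$ gives

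$$\Big|\sum_k\zeta_k\xi(k)\Big|\le C\bar\sigma\sqrt{NIL}.$$

Next, $\mathbb E[e^{|\xi(k)|/\bar\sigma}\mid\mathcal H_{k-1}]\le2e^{1/2}<e^2$. So for fixed $A$, the variable $\exp\sum_{x(k)\in A}(|\xi(k)|/\bar\sigma-2)$ has mean at most one, and

$$\sum_{x(k)\in A}|\xi(k)|\le\bar\sigma(2N\mu(A)+CL).$$

With $A=B(S')$ and $A=\mathbb X$, this bounds the effects of rounding $S$ and $v$ by $C\bar\sigma L$. Since $I\le\int_S\varphi^2+CL/N$, the part $\xi$ satisfies (5) with $\varepsilon=C\bar\sigma^2L/N$.

*Arbitrary noise.* By Cauchy–Schwarz, $w$ contributes at most $\beta(\kappa\int_S\varphi^2+CL/N)^{1/2}$ to the left side of (5). This is absorbed by the stated $\varepsilon$. □

The hypotheses hold with $\tau=1$ for independent regressors whose density on $\mathbb X$ is bounded above and below, together with independent sub-Gaussian noise. They also hold, with $\tau=\max(n_a,n_b)$ and a suitable $\kappa$, along one trajectory of a Piece-Wise ARX model driven by independent nondegenerate Gaussian white input and noise, if $f$ is extended boundedly outside $\mathbb X$. Indeed, given the past, each new output is Gaussian with bounded mean.

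## 4. THE NUMBER OF NEGLECTED DATAPOINTS

An *interface* is an intersection $\bar{\mathcal X}_p\cap\bar{\mathcal X}_q$, $p\ne q$, of dimension $n-1$. We say that $f$ *jumps* across it if $f_p-f_q$ does not vanish identically there. Every facet of a region that does not lie in $\partial\mathbb X$ is covered by the other regions, so it contains an interface.

**Lemma 4.** Let a facet of $\bar{\mathcal X}_p$ contain an interface across which $f$ jumps. Let $\lambda$ be the signed distance from its hyperplane, negative inside $\bar{\mathcal X}_p$. Then every $g$ with the PVs of $f$ satisfies $\lambda\le C_f\|g-f\|^2$ on $\mathcal X_p^g$.

*Proof.* We may assume that $t=\|g-f\|^2$ is small. Let the interface be $\bar{\mathcal X}_p\cap\bar{\mathcal X}_q$, and choose $y_0$ in its relative interior with $f_p(y_0)\ne f_q(y_0)$. Take a ball $B$ of small radius $b$ about $y_0$. Its two halves lie in $\bar{\mathcal X}_p$ and $\bar{\mathcal X}_q$, it has positive distance from the other regions, and $|f_p-f_q|\ge c_f$ on it. By (8) and Lemma 3, only the regions $p$ and $q$ of $g$ meet $B$. Hence

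$$|B\cap(\mathcal X_p^g\,\triangle\,\bar{\mathcal X}_p)|\le C_ft.$$

Let $x\in\mathcal X_p^g$ have $\lambda(x)=u>0$, and put $\alpha=b/(2\operatorname{diam}\mathbb X)$. The set

$$A=\{y:\|y-y_0\|\le b/2,\ -\alpha u<\lambda(y)\le0\}\subset\bar{\mathcal X}_p$$

has volume at least $c_fu$. The map $y\mapsto(1-\alpha)y+\alpha x$ sends $A\cap\mathcal X_p^g$ into $B\cap(\mathcal X_p^g\setminus\bar{\mathcal X}_p)$, and the rest of $A$ lies in $B\cap(\bar{\mathcal X}_p\setminus\mathcal X_p^g)$. Thus $c_fu\le(1-\alpha)^{-n}C_ft$. □

We use three facts from real algebraic geometry (Basu *et al.*, 2006).

- **(a)** A set defined by a first-order formula in polynomial inequalities has a quantifier-free description, that is, it is semialgebraic.
- **(b)** A positive semialgebraic function on $(0,t_0)$ is asymptotic, as $t\to0$, to a positive multiple of $t^a$ with $a$ rational.
- **(c)** In fixed dimension, a point of a set described by $M$ polynomials of bounded degree can be found, or the set declared empty, in a number of operations polynomial in $M$.

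By (3), the maps of a given order are parameterized by their PVs and the functions $\psi_{pq}$. That the regions cover $\mathbb X$ and have nonempty interiors is a first-order condition on these parameters. The integral of a quadratic polynomial over a polytope with boundedly many facets also has a first-order description: quantify over a triangulation of bounded size and use the explicit formula on each simplex. Hence $d(g)$ and $\|g-g'\|^2$ are semialgebraic functions of the parameters.

**Theorem 2.** Let $f\in\mathcal M(\gamma)$ and $\bar s\ge2$. Then $\omega(t)\ge ct$ for $0<t\le c$, and there is a rational number $a\in[1/3,1]$ such that $\omega(t)/t^a$ has a finite positive limit as $t\to0$. Moreover:

1. If $f$ jumps across every interface, then $a=1$.
2. If $f$ is continuous, then $a=1/3$.

*Proof.* Let $o_1,o_2$ be centers of balls of radius $\gamma$ in $\bar{\mathcal X}_1,\bar{\mathcal X}_2$. For $0<u\le c$, let $g$ have the PVs of $f$ and the dilated regions

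$$\mathcal X_q^g=\mathbb X\cap\big(o_1+(1+u)(\bar{\mathcal X}_q-o_1)\big).$$

These cover $\mathbb X$ and have nonempty, disjoint interiors. Each lies within distance $Cu$ of the corresponding true region, so $d(g)\le Cu$ and $\|g-f\|^2\le Cu$. If $f$ is continuous, it is Lipschitz with constant $1/\gamma$. Then $|g-f|\le Cu$ everywhere, and $\|g-f\|^2\le Cu^3$.

Consider the rays from $o_1$ that meet the ball of radius $\gamma/2$ about $o_2$. They fill a solid angle at least $c$. Each leaves $\bar{\mathcal X}_1$ at distance at least $\gamma$ from $o_1$, and then stays in $\mathbb X$ for a length at least $\gamma/2$. Integration in polar coordinates gives $d(g)\ge|\mathcal X_1^g\setminus\bar{\mathcal X}_1|\ge cu$. So $\omega(t)\ge ct$ for small $t$, and $\omega(t)\ge ct^{1/3}$ if $f$ is continuous.

By (a), $\omega$ is semialgebraic. Fact (b), the bounds just proved and (8) give the exponent $a\in[1/3,1]$ and point 2. For point 1, Lemma 4 applies to every facet that does not lie in $\partial\mathbb X$. It confines each set $\mathcal X_p^g\setminus\bar{\mathcal X}_p$ to at most $C$ slabs of width $C_f\|g-f\|^2$, so $\omega(t)\le C_ft$. □

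For the converse, let the regressors be independent and uniform on $\mathbb X$, and let the $\xi(k)$ be independent $\mathcal N(0,\sigma^2)$ variables, independent of the regressors. Call a procedure *$\delta$-reliable* if it achieves optimal classification with probability at least $1-\delta$ for every map in $\mathcal M(\gamma)$ and every $w$ with $\sum_kw(k)^2\le N\beta^2$. It may be randomized and have any cost. Put

$$\varepsilon_*=\beta^2+\sigma^2\log(1/\delta)/N.$$

**Theorem 3.** Let $f\in\mathcal M(2\gamma)$, $\bar s\ge2$ and $\delta\le10^{-4}$.

1. If $C/N\le\varepsilon_*\le c$, every $\delta$-reliable procedure, run on data from $f$ with $w=0$, neglects at least $cN\omega(c\varepsilon_*)$ datapoints with probability at least $1/2$.
2. If $\varepsilon_*\ge C$, no $\delta$-reliable procedure exists.

*Proof.* Put $t=|\mathbb X|\varepsilon_*/40$, and let $g\in\mathcal M(\gamma)$ satisfy $\|g-f\|^2\le t$. Let $D=\sum_k(g-f)^2(x(k))$. By Markov's inequality, the event $\Omega=\{D\le N\varepsilon_*/4\}$ has probability at least $0.9$. Let $Z$ be the event that the output is not an optimal classification for $g$. Write $\mathbb P_f,\mathbb P_g$ for the laws with $w=0$.

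Suppose first that $\beta^2\ge\varepsilon_*/2$. Then $w(k)=1_\Omega\,(f-g)(x(k))$ is admissible under $g$, and on $\Omega$ it reproduces the data from $f$. Hence $\mathbb P_f(Z\cap\Omega)\le\delta$.

Otherwise, $D\le\frac12\sigma^2\log(1/\delta)$ on $\Omega$. Given the regressors, the likelihood ratio of $\mathbb P_f$ to $\mathbb P_g$ has second moment $e^{D/\sigma^2}$ under $\mathbb P_g$. Cauchy–Schwarz gives $\mathbb P_f(Z\cap\Omega)\le(\delta\cdot\delta^{-1/2})^{1/2}\le0.1$.

In both cases, with $\mathbb P_f$-probability above $0.79$ the output is optimal for both $f$ and $g$. If $\varepsilon_*\ge C$, we may take $g=0$, which has order one. No output is then optimal for both, and point 2 follows.

For point 1, choose $g$ with the PVs of $f$, with $\|g-f\|^2\le t$ and $d(g)\ge\omega(t)/2$. By (8), $d(g)$ is less than half the volume of a ball of radius $\gamma$. Take a ball of radius $2\gamma$ in $\bar{\mathcal X}_q$. The concentric ball of radius $\gamma$ lies in $\mathcal X_q^g$: if one of its points did not, convexity would exclude from $\mathcal X_q^g$ half of the ball of radius $\gamma$ about that point. Hence $g\in\mathcal M(\gamma)$, and each of the sets

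$$A_0=\bigcup_{p\ne q}\bar{\mathcal X}_p\cap\mathcal X_q^g,\qquad A_q=\bar{\mathcal X}_q\cap\mathcal X_q^g\quad(q=1,\dots,\bar s)$$

has volume at least $d(g)$.

Almost surely no regressor lies on a region boundary. Suppose that the output is optimal for both maps. Then, after renumbering, the regressors of $\mathcal F_q$ lie in $\bar{\mathcal X}_q\cap\mathcal X^g_{\pi(q)}$ for some permutation $\pi$. If $\pi$ is the identity, all datapoints in $A_0$ are neglected. If $\pi(q)\ne q$, all datapoints in $A_q$ are neglected.

By Theorem 2, $Nd(g)\ge cN\varepsilon_*$, which is large when the constant $C$ in point 1 is large. By Chebyshev's inequality, with probability at least $0.9$ each of the $\bar s+1$ sets contains at least $Nd(g)/(2|\mathbb X|)$ regressors. □

Combining Theorems 1–3 with Proposition 1 gives the result announced in Section 1.

**Corollary 1.** In the setting of Theorem 3, fix $f$ and $\sigma>0$, and let $\delta\le1/N$. If $N$ is large and $\varepsilon_*$ is small enough, the algorithm of Section 2 is $\delta$-reliable. On data from $f$, it neglects at most $C_fN\varepsilon_*^a$ datapoints with probability at least $1-\delta$. Every $\delta$-reliable procedure neglects at least $c_fN\varepsilon_*^a$ with probability at least $1/2$ when $w=0$. The constants may depend on $\sigma$.

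It remains to bound the cost. We count arithmetic operations, comparisons and extractions of real roots of polynomials of bounded degree as unit operations.

**Proposition 2.** Fix $\mathbb X,\gamma,\kappa$. Under the hypotheses of Theorem 1, the algorithm uses a number of operations polynomial in $N$. If $f$ is continuous or jumps across every interface, it uses at most $C_fN\log N$ operations.

*Proof.* Steps 1 and 2 cost $O(N)$. So does the final attribution, which by (a) evaluates a fixed formula at each datapoint. There are $O(\log N)$ rounds, since $\varepsilon\ge1/N$. By (c), a round whose separated set has $M$ elements costs $O(NM+M^C)$.

The subgraphs of the functions $g-f$, $g\in\mathcal G$, are Boolean combinations of boundedly many half-spaces, so they form a VC class. By Theorem 2.6.7 of (van der Vaart and Wellner, 1996), an $r$-separated family of such functions, all bounded in absolute value by a function $H$, has at most $C(1+\|H\|/r)^C$ elements. A constant $H$ gives $M\le CN^C$.

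For the sharper bound, note that all candidates in round $j$ satisfy $\|g-f\|\le2r_j$. Put $\nu=\omega(Cr_j^2)$. By Lemmas 2 and 3, $|g-f|\le Cr_j$ outside $E(\nu)$.

- If $f$ jumps across every interface, then $|g-f|\le C$ on $E(\nu)$ and $\nu\le C_fr_j^2$.
- If $f$ is continuous, the distance bound in Lemma 3 gives $|g-f|\le Cr_j+C_f\nu$ on $E(\nu)$, and $\nu^3\le Cr_j^2$ by (8).

Since $|E(\nu)|\le C\nu$, in both cases there is an $H$ with $\|H\|\le C_fr_j$. Hence $M\le C_f$. □

## 5. EXAMPLE

The results on a single threshold suggest that $a=1/3$ as soon as $f$ is continuous across one interface. The following map on $\mathbb X=[-2,2]^2$ shows that this is false. Its regions are numbered from top to bottom in the formula.

$$f(x_1,x_2)=\begin{cases}0&\text{if }|x_1|\le x_2\le1,\\ x_2+x_1&\text{if }2x_1\le x_2\le-x_1,\\ x_2-x_1&\text{if }-2x_1\le x_2\le x_1,\\ 10&\text{if }x_2\ge\max(1,|x_1|),\\ -10&\text{if }x_2\le-2|x_1|.\end{cases} \tag{9}$$

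The map is continuous across the two slanted sides of the triangle $\bar{\mathcal X}_1$, and it jumps across every other interface. When the slanted sides move outward, convexity forces the triangle to take the tip of $\bar{\mathcal X}_5$, where the error is large.

**Proposition 3.** The map (9) has exponent $a=1/2$.

*Proof.* Enlarge $\bar{\mathcal X}_1$ to the trapezoid with vertices $(\pm1,1)$ and $(\pm u,-2u)$. This cuts one corner from each of the regions 2, 3 and 5, which remain convex. The first two corners have area $3u/2$ each, and $|g-f|\le3u$ on them. The third has area $2u^2$, and $|g-f|=10$ on it. Thus $d(g)\ge3u$ and $\|g-f\|^2\le27u^3+200u^2$, so $\omega(t)\ge c\sqrt t$ for small $t$.

Conversely, let $g$ have the PVs of $f$, with $\|g-f\|^2\le t$ and $t$ small. Every side of the regions $2,\dots,5$ that does not lie in $\partial\mathbb X$ contains an interface with a jump. For instance, the side of $\bar{\mathcal X}_2$ on the line $x_2=-x_1$ contains its interface with $\bar{\mathcal X}_4$. By Lemma 4, there is $C_0$ such that $\mathcal X_q^g$ lies within $C_0t$ of $\bar{\mathcal X}_q$ for $q\ge2$. By Lemma 3 and (8), $\mathcal X_1^g$ lies within $Ct^{1/3}$ of $\bar{\mathcal X}_1$.

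Call a point of a true region *deep* if it is farther than $C_0t$ from all other true regions. Every point of a region is within $Ct$ of a deep point of that region. Deep points of $\bar{\mathcal X}_1$ lie in $\mathcal X_1^g$, and deep points of $\bar{\mathcal X}_2$ lie in $\mathcal X_1^g\cup\mathcal X_2^g$.

Put $u=C_1\sqrt t$, and let $b$ be a deep point of $\bar{\mathcal X}_2$ within $Ct$ of $(-u,-2u)$. Suppose that $b\in\mathcal X_1^g$. By convexity, $\mathcal X_1^g$ then contains all but an area $Ct$ of the triangle with vertices $(-u,-2u)$, $(0,0)$, $(1,1)$. This triangle contains the one with vertices $(-u,-2u)$, $(0,0)$, $(0,-u/(1+u))$, which lies in $\bar{\mathcal X}_5$ and has area at least $u^2/4$. Hence $t\ge100(u^2/4-Ct)$, which is false for a large constant $C_1$.

Therefore $b\in\mathcal X_2^g$. Deep points near the vertices $(-2,2)$, $(-2,-2)$, $(-1,-2)$ of $\bar{\mathcal X}_2$ also lie in $\mathcal X_2^g$, because they are far from $\mathcal X_1^g$. So $\mathcal X_2^g$ contains a point within $C\sqrt t$ of each of the four vertices of $\bar{\mathcal X}_2$, and $|\bar{\mathcal X}_2\setminus\mathcal X_2^g|\le C\sqrt t$. The same holds for region 3 by symmetry.

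Finally, $|\mathcal X_1^g\cap(\bar{\mathcal X}_4\cup\bar{\mathcal X}_5)|\le t/100$, so $|\mathcal X_1^g\setminus\bar{\mathcal X}_1|\le C\sqrt t$. The other four regions contribute at most $Ct$ to $d(g)$. Hence $\omega(t)\le C\sqrt t$. □

By Corollary 1, with $\beta=0$ and $\delta=1/N$, the optimal number of neglected datapoints for (9) has order $\sqrt{N\log N}$.

## 6. DISCUSSION AND CONCLUDING REMARKS

Optimal classification with an unknown number of submodels requires neither small noise nor separated outliers. The number of datapoints that must be neglected is governed by how freely the partition can be deformed while its regions stay convex, and a single algorithm attains the optimal order for every map.

The parameter $\gamma$ need not be known accurately. The constant $K$ depends on $\gamma$ only through the order and a bound on the PVs, and both are available after step 2. If $K$ is computed from them, running the algorithm with a smaller $\gamma$ lowers $\varepsilon_0$ but preserves the bound of Theorem 1. When $\varepsilon\to0$, one can therefore let $\gamma\to0$ slowly and use no prior information on $f$.

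The results have limits. Condition (4) asks the regressors to be spread over $\mathbb X$, which Ferrari-Trecate and Muselli (2003) do not assume. Our constants are not polynomial in the dimension, and Algorithm 1 uses quantifier elimination, so Proposition 2 describes growth in $N$ and not practical speed. The matching bounds of Corollary 1 concern a fixed $\sigma>0$ and disturbances bounded in mean square. Under a small pointwise bound on the noise, the test of Remark 1 can neglect fewer datapoints. Finally, we have shown that the exponents $1/3$, $1/2$ and $1$ occur, and we do not know which other rational numbers in $[1/3,1]$ do.

## REFERENCES

Basu, S., R. Pollack and M.-F. Roy (2006). *Algorithms in Real Algebraic Geometry*. 2nd ed. Springer.

Bemporad, A., A. Garulli, S. Paoletti and A. Vicino (2005). A bounded-error approach to piecewise affine system identification. *IEEE Trans. Automatic Control* **50**(10), 1567–1580.

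Block, A., M. Simchowitz and R. Tedrake (2023). Smoothed online learning for prediction in piecewise affine systems. arXiv:2301.11187.

Cai, T.T. and M.G. Low (2015). A framework for estimation of convex functions. *Statistica Sinica* **25**, 423–456.

Chan, K.S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. *Ann. Statist.* **21**, 520–533.

Donoho, D.L. and R.C. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–667.

El-Yaniv, R. and Y. Wiener (2010). On the foundations of noise-free selective classification. *J. Machine Learning Research* **11**, 1605–1641.

Ferrari-Trecate, G. and M. Muselli (2003). Single-linkage clustering for optimal classification in piecewise affine regression. In: *Proc. IFAC Conference on Analysis and Design of Hybrid Systems*. pp. 33–38.

Ferrari-Trecate, G. and M. Schinkel (2003). Conditions of optimal classification for piecewise affine regression. In: *Hybrid Systems: Computation and Control*. Lecture Notes in Computer Science. Springer.

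Ferrari-Trecate, G., M. Muselli, D. Liberati and M. Morari (2003). A clustering technique for the identification of piecewise affine systems. *Automatica* **39**(2), 205–217.

Hidalgo, J., J. Lee and M.H. Seo (2019). Robust inference for threshold regression models. *J. Econometrics* **210**(2), 291–309.

Hidalgo, J., H. Lee, J. Lee and M.H. Seo (2023). Minimax risk in estimating kink threshold and testing continuity. *Advances in Econometrics* **45A**, 233–259.

Lauer, F. (2015). On the complexity of piecewise affine system identification. *Automatica* **62**, 148–153.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* **69**. arXiv:2201.07329.

van der Vaart, A.W. and J.A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Wiener, Y. and R. El-Yaniv (2015). Agnostic pointwise-competitive selective classification. *J. Artificial Intelligence Research* **52**, 171–201.

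Yan, H. and S.X. Chen (2024). Statistical inference for four-regime segmented regression models. arXiv:2410.04384.

Yu, Y., S. Chatterjee and H. Xu (2022). Localising change points in piecewise polynomials of general degrees. *Electronic J. Statistics* **16**. arXiv:2007.09910.
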